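# SURROGATE DUALITY FOR ROBUST QUASICONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Kuroiwa characterized surrogate min-max duality for robust quasiconvex vector optimization with cone-convex constraints by a closed cone condition. Their concavity assumption on an uncertain objective forces one scenario to be worst for all criteria at once. We remove this assumption. For continuous quasiconvex objectives with a compact uncertainty set, the same cone condition is necessary and sufficient for a surrogate duality characterizing u-type weak minimal solutions. In general, several surrogate constraints are then needed. Suppose that the objective has $m\ge 2$ scenarios and the decision space has dimension $d$. We prove that the worst-case number is exactly $m^m$ if $d\ge m+1$, and lies between $(m^2/(32d))^{d-1}$ and $(11m^2/d)^{d-1}$ if $2\le d\le m$. For fixed $d\ge2$, the order $m^{2d-2}$ already occurs in linear problems with two criteria.

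*2020 Mathematics Subject Classification.* 90C26, 90C29, 90C46, 52A35.

*Key words and phrases.* Robust vector optimization, set optimization, surrogate duality, constraint qualification, Helly's theorem.

## 1. Introduction

Robust optimization treats uncertain data by requiring feasibility in every scenario and judging a decision by its worst outcomes. Duality theorems relate this pessimistic problem to problems in which the scenarios are fixed; see [4, 10] for the convex case. For quasiconvex objectives, a natural tool is surrogate duality, which aggregates the constraints into a scalar inequality. Necessary and sufficient constraint qualifications for it were obtained in [17, 19].

Suzuki and Kuroiwa [18] extended this theory to vector-valued objectives. They showed that surrogate min-max duality holds exactly when a robust characteristic cone is closed and convex [18, Theorems 3.7 and 4.4]. For uncertain objectives, their result has three restrictions. The ordering cone is $\mathbb R^n_+$, the objective is properly quasi-concave in the uncertain parameter, and solutions are defined through the vector of componentwise worst values. The concavity assumption excludes any trade-off between worst scenarios (Lemma 4.2 below).

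When such trade-offs are present, it is usual to compare whole sets of outcomes, which leads to u-type weak minimal solutions [7, 12]. It is shown in [18, Section 5] that the scalarization used there does not characterize these solutions. Other scalarizations for set-based solutions are known [5, 9], but they need not preserve quasiconvexity, so the theorems of [17–19] do not apply to the scalarized problem.

In this paper, we prove surrogate min-max duality for u-type weak minimal solutions under the constraint qualification of [18], which remains necessary and sufficient (Theorem 4.5). We keep the assumptions of [18] on the constraints. The objective is continuous and quasiconvex, its uncertainty set is compact, and the ordering cone is any solid, pointed, closed convex cone. Suppose in addition that the uncertainty set consists of $m$ points, or of $m$ convex pieces on each of which the concavity assumption holds. Then $m^m$ surrogate constraints suffice, and in dimension $d\le m$,
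$$2\binom{m}{d-1}m^{d-1}$$
also suffice. The case $m=1$ recovers both theorems of [18]. The first bound is exact for $d\ge m+1$, and the second has the optimal order in $m$ for each fixed $d\ge 2$ (Theorem 5.1). Duals with several surrogate constraints are known in mixed-integer programming, see [15] and its references. Here they are forced by the objective, even when the constraints are linear and certain.

Section 2 fixes notation and recalls the results we use. Section 3 treats real-valued max-min objectives, and Section 4 proves the duality theorem. Section 5 establishes the lower bounds. Section 6 compares the results with [18].

## 2. Preliminaries

Let $X\ne\{0\}$, $Y$ and $Z\neq\{0\}$ be real locally convex Hausdorff spaces, and let $d=\dim X\le\infty$. Let $K\subset Y$ and $C\subset Z$ be solid, pointed, closed convex cones, and let $K^+$ be the positive polar cone of $K$. We write $[m]=\{1,\dots,m\}$.

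A map $h$ from a convex set to $Z$ is *$C$-quasiconvex* if $\{x\mid h(x)\in z-C\}$ is convex for every $z\in Z$. It is *properly quasi $C$-concave* if $h(x)\in(h(x_1)+C)\cup(h(x_2)+C)$ whenever $x$ lies on the segment $[x_1,x_2]$.

Throughout, $A\subset X$ is closed and convex, $\mathcal V$ is a nonempty set, and $g:X\times\mathcal V\to Y$. Each $g(\cdot,v)$ is continuous and $K$-convex, that is, $\lambda\circ g(\cdot,v)$ is convex for all $\lambda\in K^+$. We assume that
$$F=\{x\in A\mid \forall v\in\mathcal V,\ g(x,v)\in -K\}\neq\emptyset .$$
Put $W=\mathcal V\times K^+$. For $w=(v,\lambda)\in W$ and $\mathbf w=(w_1,\dots,w_N)\in W^N$, let
$$F_w=\{x\in A\mid\lambda\circ g(x,v)\le0\},\qquad F_{\mathbf w}=F_{w_1}\cap\dots\cap F_{w_N}.$$
These are convex sets containing $F$. The constraint qualification of [18] is
$$\bigcup_{(v,\lambda)\in W}\operatorname{cl}\{\operatorname{cone}\operatorname{epi}(\lambda\circ g(\cdot,v))^*+\operatorname{epi}\delta_A^*\}\ \text{ is closed and convex.}\tag{CQ}$$
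Here $\delta_A$ is the indicator function of $A$, the star denotes the Fenchel conjugate, and the topology is the weak\* topology. We use (CQ) only in the following form.

**Theorem 2.1** ([18, Theorem 3.4 and the paragraph following Remark 3.6]). *(CQ) holds if and only if every inequality $\langle x^*,x\rangle\le\alpha$, with $(x^*,\alpha)\in X^*\times\mathbb R$, that is valid on $F$ is valid on $F_w$ for some $w\in W$.*

For $e\in\operatorname{int}C$ and $z\in Z$, let $\varphi_{e,z}(y)=\inf\{t\in\mathbb R\mid y\in z+te-C\}$. Thus $\varphi_{e,z}(y)=\varphi_{e,0}(y-z)$.

**Theorem 2.2** ([8]). *The function $\varphi_{e,0}$ is real-valued, continuous, sublinear and nondecreasing with respect to $C$, and $\varphi_{e,0}(te)=t$. Moreover,*
$$\varphi_{e,z}(y)\le t\iff y\in z+te-C,\qquad \varphi_{e,z}(y)<t\iff y\in z+te-\operatorname{int}C .$$

Consequently, $\varphi_{e,z}\circ h$ is quasiconvex if $h$ is $C$-quasiconvex, and quasiconcave if $h$ is properly quasi $C$-concave.

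**Theorem 2.3** (Sion [16]). *Let $S\subset X$ be nonempty and convex, and let $U$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $H:S\times U\to\mathbb R$ is continuous, quasiconvex in the first variable and quasiconcave in the second, then $\inf_S\max_UH=\max_U\inf_SH$.*

**Theorem 2.4** (Helly, see [14]). *A finite family of convex sets in $\mathbb R^p$ has a common point if every subfamily of at most $p+1$ members has one.*

We also use the fact that maximizing or minimizing a jointly continuous function over a fixed compact set gives a continuous function. The symbols max and min always include attainment.

## 3. Max-min objectives with uncertain constraints

We first consider objectives $\max_{k\in[m]}\min_{j\in[r]}h_{kj}$ with quasiconvex $h_{kj}$. Their level sets are intersections of unions of convex sets. Define
$$N(m,r,d)=\begin{cases}\min\left\{r^m,\ 2\binom m{d-1}r^{d-1}\right\},& d\le m,\\ r^m,& d>m.\end{cases}$$

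**Lemma 3.1.** *Let $Q_{kj}\subset X$, $k\in[m]$, $j\in[r]$, be open convex sets such that $Q=\bigcap_k\bigcup_jQ_{kj}$ is disjoint from $F$. Then there are at most $N(m,r,d)$ open convex sets, each disjoint from $F$, with the following property: every convex set $S\supset F$ that is disjoint from all of them is disjoint from $Q$.*

*Proof.* For $I\subset[m]$ and $\tau:I\to[r]$, put $Q_\tau=\bigcap_{k\in I}Q_{k\tau(k)}$, with $Q_\tau=X$ if $I=\emptyset$. The set $Q$ is the union of the $r^m$ sets $Q_\sigma$, $\sigma:[m]\to[r]$. This gives the bound $r^m$.

Now let $d\le m$, and fix a nonzero linear functional $\ell$ on $X$. There are $\binom m{d-1}r^{d-1}$ maps $\tau$ whose domain has $d-1$ elements. For each of them, let $a_\tau$ and $b_\tau$ be the infimum and supremum of the interval $T_\tau=\ell(F\cap Q_\tau)$, where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The sets
$$\{x\in Q_\tau\mid\ell(x)<a_\tau\},\qquad\{x\in Q_\tau\mid\ell(x)>b_\tau\}$$
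are open, convex and disjoint from $F$.

Let $S\supset F$ be convex and disjoint from all these sets. Suppose that $\bar x\in S\cap Q_\sigma$ for some $\sigma:[m]\to[r]$. For every restriction $\tau$ of $\sigma$ to $d-1$ elements,
$$a_\tau\le\ell(x)\le b_\tau\qquad(x\in S\cap Q_\sigma).\tag{3.1}$$
In particular, $T_\tau\neq\emptyset$.

We claim that some $t\in\ell(Q_\sigma)$ belongs to all these $T_\tau$. If $\ell$ is constant on $S$, take $t=\ell(\bar x)$, which works because $F\subset S$. Otherwise, choose $x'\in S$ with $\ell(x')\ne\ell(\bar x)$. Since $Q_\sigma$ is open, an initial part of the segment $[\bar x,x']$ lies in $S\cap Q_\sigma$. Let $t$ be an interior point of its image under $\ell$. By (3.1), $a_\tau<t<b_\tau$, and hence $t\in T_\tau$. This proves the claim.

In the hyperplane $H=\{x\mid\ell(x)=t\}$, consider the convex sets $F\cap H$ and $Q_{k\sigma(k)}\cap H$, $k\in[m]$. Any $d$ of them have a common point. If $F\cap H$ is among them, this follows from $t\in T_\tau$. If not, it follows from $t\in\ell(Q_\sigma)$. Since $\dim H=d-1$, Theorem 2.4 gives $F\cap Q_\sigma\neq\emptyset$, a contradiction. □

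**Theorem 3.2.** *Assume (CQ). Let $h_{kj}:X\to\mathbb R$ be upper semicontinuous and quasiconvex, $h=\max_{k\in[m]}\min_{j\in[r]}h_{kj}$, and $N=N(m,r,d)$. Then*
$$\inf_{x\in F}h(x)=\max_{\mathbf w\in W^N}\ \inf_{x\in F_{\mathbf w}}h(x).$$

*Proof.* Let $\alpha=\inf_Fh$. Since $F\subset F_{\mathbf w}$, no infimum on the right exceeds $\alpha$. We may therefore assume that $\alpha>-\infty$.

Apply Lemma 3.1 to $Q_{kj}=\{x\mid h_{kj}(x)<\alpha\}$, and let $G$ be one of the resulting sets. If $G\neq\emptyset$, the separation theorem gives $(x^*,\beta)\in X^*\times\mathbb R$ with
$$\langle x^*,x\rangle\le\beta<\langle x^*,y\rangle\qquad(x\in F,\ y\in G).$$
By Theorem 2.1, $F_w\cap G=\emptyset$ for some $w\in W$. Collect these elements $w$, adding arbitrary ones if necessary, into $\mathbf w\in W^N$. Lemma 3.1 with $S=F_{\mathbf w}$ shows that $h\ge\alpha$ on $F_{\mathbf w}$. □

**Remark 3.3.** The case $m=r=1$ is contained in [18, Theorem 5.1]. The elementary count $r^m$ is the one used by Alon and Smorodinsky [1, Lemma 4.1] in a related separation problem. Under a bounded-overlap assumption and for fixed $m$, they reduce it to $O(r^d)$ by the lexicographic minimum argument, see [1, Theorem 5.3] and [14, Lemma 8.1.2]. Lemma 3.1 uses a similar idea of recording extreme values. Applying Helly's theorem inside a hyperplane gives the exponent $d-1$, with no overlap assumption.

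## 4. Quasiconvex set optimization with uncertain objective and constraints

Let $\mathcal G$ be the class of continuous maps $f:X\times\mathcal U\to Z$ such that $\mathcal U$ is a nonempty compact Hausdorff space and each $f(\cdot,u)$ is $C$-quasiconvex. We study the robust counterpart
$$\text{Minimize } f(x,\mathcal U)\quad\text{subject to } x\in F .$$
For given $f$ and $x_0$, put
$$B=\{x\in X\mid f(x,\mathcal U)\subset f(x_0,\mathcal U)-\operatorname{int}C\}.$$

**Definition 4.1.** A point $x_0$ of a set $S\subset X$ is a *u-type weak minimal solution on $S$* if $S\cap B=\emptyset$.

Let $\mathcal F_m$ consist of those $f\in\mathcal G$ with the following two properties:

- $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_m$, where the $\mathcal U_k$ are nonempty compact convex subsets of a Hausdorff topological vector space;
- each $f(x,\cdot)$ is properly quasi $C$-concave on each $\mathcal U_k$.

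Taking singletons, we see that $\mathcal F_m$ contains every $f\in\mathcal G$ with $|\mathcal U|\le m$. For $C=\mathbb R^n_+$, the class $\mathcal F_1$ is that of [18, Theorem 4.4].

The next fact is known in vector minimax theory. We include its short proof.

**Lemma 4.2.** *If $f\in\mathcal F_m$, then each set $f(x,\mathcal U_k)$ has a greatest element with respect to $C$.*

*Proof.* For $u\in\mathcal U_k$, the set $M(u)=\{u'\in\mathcal U_k\mid f(x,u')\in f(x,u)+C\}$ is closed and contains $u$. The segment $[u_1,u_2]$ is connected and is covered by $M(u_1)$ and $M(u_2)$. Hence these sets share a point $u$, and then $M(u)\subset M(u_1)\cap M(u_2)$. Thus the family has the finite intersection property. By compactness it has a common point, whose image is the greatest element. □

**Lemma 4.3.** *Let $S\subset X$ be nonempty and convex. For $k\in[m]$, let $U_k$ and $H_k:S\times U_k\to\mathbb R$ satisfy the assumptions of Theorem 2.3. Then*
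$$\inf_{x\in S}\max_{k}\max_{u\in U_k}H_k(x,u)=\max_{(u_k)\in\prod_kU_k}\ \inf_{x\in S}\max_kH_k(x,u_k).$$

*Proof.* The inequality $\ge$ is clear, and the case $m=1$ is Theorem 2.3. For $m\ge2$, we fix $u_1,\dots,u_m$ one at a time. At step $k$, let $G(x)$ be the maximum of $H_i(x,u_i)$ for $i<k$ and of $\max_{u\in U_i}H_i(x,u)$ for $i>k$. The function $G$ is continuous and quasiconvex. Therefore $\max\{G(x),H_k(x,u)\}$ satisfies the assumptions of Theorem 2.3, and $u_k$ can be fixed without changing the infimum over $S$. □

We now define the dual functions. Fix $x_0\in F$ and $e\in\operatorname{int}C$. For $f\in\mathcal G$, a map $\sigma:\mathcal U\to\mathcal U$ and $w\in W$, let
$$D(\sigma,w)=\inf_{x\in F_w}\ \sup_{u\in\mathcal U}\varphi_{e,f(x_0,\sigma(u))}\circ f(x,u).$$
For $f\in\mathcal F_m$, let $z_j$ be the greatest element of $f(x_0,\mathcal U_j)$. For a finite tuple $\mathbf w$ of elements of $W$, let
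$$E(\mathbf w)=\min_{\sigma:[m]\to[m]}\ \max_{(u_k)\in\prod_k\mathcal U_k}\ \inf_{x\in F_{\mathbf w}}\ \max_{k\in[m]}\varphi_{e,z_{\sigma(k)}}\circ f(x,u_k).$$
In both functions, the inner minimization is a quasiconvex program. The map $\sigma$ specifies which outcome of $x_0$ each scenario is compared with. It plays a role similar to that of the partition sets in [6].

**Proposition 4.4.** *Let $f\in\mathcal F_m$, $h_{kj}(x)=\max_{u\in\mathcal U_k}\varphi_{e,z_j}\circ f(x,u)$ and $h=\max_k\min_jh_{kj}$. Then each $h_{kj}$ is continuous and quasiconvex, and*
$$B=\{x\mid h(x)<0\},\qquad h(x_0)=0,\qquad E(\mathbf w)=\inf_{x\in F_{\mathbf w}}h(x).$$

*Proof.* The first assertion follows from Theorem 2.2 and compactness. We have
$$f(x_0,\mathcal U)-\operatorname{int}C=\bigcup_j(z_j-\operatorname{int}C).$$
The set $f(x,\mathcal U_k)$ lies in this union if and only if its greatest element does. In that case the whole set lies in a single $z_j-\operatorname{int}C$, and this inclusion is equivalent to $h_{kj}(x)<0$. Hence $B=\{h<0\}$.

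Since $h_{kk}(x_0)=0$, we have $h(x_0)\le0$. Let $y$ maximize $\varphi_{e,0}$ on $f(x_0,\mathcal U)$. If $x_0\in B$, then $y\in y'-\operatorname{int}C$ for some $y'\in f(x_0,\mathcal U)$. This gives
$$\varphi_{e,0}(y)\le\varphi_{e,0}(y')+\varphi_{e,0}(y-y')<\varphi_{e,0}(y'),$$
which is impossible. Thus $h(x_0)=0$.

Finally, $h=\min_\sigma\max_kh_{k\sigma(k)}$. Interchanging $\min_\sigma$ with the infimum over $F_{\mathbf w}$ and applying Lemma 4.3 gives the formula for $E$. □

We can now state the duality theorem.

**Theorem 4.5.** *Put $N_m=N(m,m,d)$. The following statements are equivalent:*

(i) *(CQ) holds;*

(ii) *for all $f\in\mathcal G$, $x_0\in F$ and $e\in\operatorname{int}C$, the point $x_0$ is a u-type weak minimal solution on $F$ if and only if*
$$\min_{\sigma:\mathcal U\to\mathcal U}\ \max_{w\in W}D(\sigma,w)=0;$$

(iii) *for all $m\ge1$, $f\in\mathcal F_m$, $x_0\in F$ and $e\in\operatorname{int}C$, the point $x_0$ is a u-type weak minimal solution on $F$ if and only if*
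$$\max_{\mathbf w\in W^{N_m}}E(\mathbf w)=0;$$

(iv) *for all $m\ge1$ and $f\in\mathcal F_m$, every u-type weak minimal solution on $F$ is a u-type weak minimal solution on $F_{\mathbf w}$ for some $\mathbf w\in W^{N_m}$.*

*Proof.* (i)⇒(ii). Let
$$\Phi_\sigma(x)=\sup_{u\in\mathcal U}\varphi_{e,0}\big(f(x,u)-f(x_0,\sigma(u))\big).$$
This function is quasiconvex, and it is finite by compactness. By sublinearity,
$$\Phi_\sigma(x')\le\Phi_\sigma(x)+\max_{u\in\mathcal U}\varphi_{e,0}\big(f(x',u)-f(x,u)\big).$$
The last term tends to $0$ as $x'\to x$, so $\Phi_\sigma$ is upper semicontinuous. Theorem 3.2 with $m=r=1$ gives $\max_wD(\sigma,w)=\inf_F\Phi_\sigma$.

If $\Phi_\sigma(x)<0$ for some $\sigma$, then $x\in B$. Conversely, let $x\in B$. For each $u$, let $\sigma(u)$ minimize $u'\mapsto\varphi_{e,0}(f(x,u)-f(x_0,u'))$. The minimum value is negative and depends continuously on $u$. Since $\mathcal U$ is compact, $\Phi_\sigma(x)<0$.

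Thus $F\cap B=\emptyset$ if and only if $\inf_F\Phi_\sigma\ge0$ for every $\sigma$. Since $\Phi_{\mathrm{id}}(x_0)=0$, this is equivalent to $\min_\sigma\inf_F\Phi_\sigma=0$.

(i)⇒(iii). By Proposition 4.4 and Theorem 3.2, $\max_{\mathbf w\in W^{N_m}}E(\mathbf w)=\inf_Fh$. Since $h(x_0)=0$, this value is $0$ if and only if $F\cap B=\emptyset$.

(iii)⇒(iv). If $E(\mathbf w)=0$, then $F_{\mathbf w}\cap B=\emptyset$ by Proposition 4.4.

(ii)⇒(i) and (iv)⇒(i). We follow the necessity argument of [18, Theorem 3.7]. Let $\langle x^*,x\rangle\le\alpha$ be valid on $F$. Let $\mathcal U$ be a singleton and
$$f(x,u)=\min\{\alpha-\langle x^*,x\rangle,\,0\}\,e .$$
Then $f\in\mathcal F_1$, and $f$ vanishes on $F$. For any $x_0\in F$ we have $B=\{x\mid\langle x^*,x\rangle>\alpha\}$, so $x_0$ is a u-type weak minimal solution on $F$. Since $N_1=1$, each of (ii) and (iv) yields $w\in W$ with $F_w\cap B=\emptyset$. By Theorem 2.1, (CQ) holds. □

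## 5. The number of surrogate constraints

Let $N^*(m,d)$ be the least number that can replace $N_m$ in Theorem 4.5 (iv) for all $f\in\mathcal F_m$ and all data of Section 2 that satisfy (CQ) and $\dim X=d$. By Proposition 4.4, statement (iii) leads to the same number.

**Theorem 5.1.** *Let $m\ge2$.*

(i) *If $m+1\le d\le\infty$, then $N^*(m,d)=m^m$.*

(ii) *If $2\le d\le m$, then*
$$\left(\frac{m^2}{32d}\right)^{d-1}\le N^*(m,d)\le\left(\frac{11m^2}{d}\right)^{d-1}.$$

*The lower bounds hold for problems with $|\mathcal U|=m$ whose constraints are finitely many affine inequalities without uncertainty. If $d\ge2m$ in (i), or $d\le m/2$ in (ii), one can also take $Z=\mathbb R^2$, $C=\mathbb R^2_+$ and every $f(\cdot,u)$ affine.*

We need two lemmas. For a finite set $\Pi\subset\mathbb R^p$ with $|\Pi|\ge2$, let $\operatorname{mid}\Pi$ be the convex hull of the midpoints of pairs of distinct points of $\Pi$. Put
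$$P(\Pi,x_0)=\operatorname{conv}(\operatorname{mid}\Pi\cup\{x_0\}).$$
The first lemma adapts the hiding set argument of Kaibel and Weltge [11].

**Lemma 5.2.** *Let $p\le d$, let $f\in\mathcal F_m$ be an objective on $\mathbb R^p$, and let $x_0\in\mathbb R^p$. If $\Pi\subset B$ and $P(\Pi,x_0)\cap B=\emptyset$, then $N^*(m,d)\ge|\Pi|$.*

*Proof.* Write the polytope $P(\Pi,x_0)$ as $\{\xi\mid H\xi\le b\}$, and choose a continuous linear surjection $\pi:X\to\mathbb R^p$. Let $A=X$, let $\mathcal V$ be a singleton, let $K$ be the nonnegative orthant, and put $g(x)=H\pi x-b$.

Suppose that $\langle x^*,x\rangle\le\alpha$ is valid on $F$. Then $x^*$ vanishes on $\ker\pi$. By Farkas' lemma, there is $\lambda\ge0$ with $x^*=\lambda^{\top}H\pi$ and $\lambda^{\top}b\le\alpha$. Hence (CQ) holds by Theorem 2.1.

For the objective $f(\pi x,u)$, any point of $\pi^{-1}(x_0)$ is a u-type weak minimal solution on $F$. An inequality $\lambda^{\top}(H\xi-b)\le0$ with $\lambda\ge0$ is violated by at most one point of $\Pi$, since otherwise a midpoint would violate it. Thus fewer than $|\Pi|$ surrogate constraints leave some point of $\pi^{-1}(\Pi)\subset\pi^{-1}(B)$ feasible. □

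**Lemma 5.3.** *Let $p\ge2$, and let $\Gamma\subset\mathbb R^p$ be a finite set disjoint from $\operatorname{mid}\Pi$. Then $P(\Pi,x_0)\cap\Gamma=\emptyset$ for some $x_0\notin\operatorname{conv}\Pi$.*

*Proof.* The midpoint of an edge of $\operatorname{conv}\Pi$ belongs to $\operatorname{mid}\Pi$. Since $p\geq2$, it is also a boundary point of $\operatorname{conv}\Pi$. Take $x_0\notin\operatorname{conv}\Pi$ whose distance $\delta$ from this point is less than $\operatorname{dist}(\Gamma,\operatorname{mid}\Pi)$. Every point of $P(\Pi,x_0)$ is within distance $\delta$ of $\operatorname{mid}\Pi$. □

*Proof of Theorem 5.1.* The upper bounds follow from Theorem 4.5, because for $2\le d\le m$,
$$2\binom m{d-1}m^{d-1}\le2\left(\frac{2.72\,m^2}{d-1}\right)^{d-1}\le\left(\frac{11m^2}d\right)^{d-1}.$$
For the lower bounds we give three constructions. In each, $C$ is a nonnegative orthant, and $<$ between vectors is componentwise.

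**Step 1: two affine criteria, $d\ge2m$.** Write $x=(x^1,\dots,x^m)\in(\mathbb R^2)^m$. Let $\mathcal U=[m]$, $f(x,k)=x^k$, $y_j=(j,1/j)$ and $x_0=(y_1,\dots,y_m)$.

The function $\psi(x)=\sum_k\log(x^k_1x^k_2)$ is strictly concave on the open positive orthant. It is negative at the points of $B$ in that orthant. It vanishes at the $m^m$ points $y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(m)})$, $\sigma:[m]\to[m]$, and is therefore positive at their midpoints.

For small $\varepsilon>0$, the set $\Pi=\{(1-\varepsilon)y_\sigma\}_\sigma$ lies in $B$, and $\psi\ge0$ on $P(\Pi,x_0)$. Lemma 5.2 gives $N^*(m,d)\ge m^m$.

**Step 2: two affine criteria, $2\le d\le m/2$.** We use a layer of an exponential grid. Such layers were used in [2] and [3, Theorem 1.2] to construct empty polytopes. Here we encode a grid with of order $m^2/d$ points on each axis by only $m$ scenarios.

Put $\mu=\lfloor m/(2d)\rfloor$, $s=m-d\mu$, $I=\{\mu,\mu+1,\dots,\mu s\}$ and $M=|I|=\mu(s-1)+1$. Since $\mu\ge m/(4d)$ and $s-1\ge m/4$, we have $M\ge m^2/(16d)$. Also $M\ge2$.

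Choose $c$ so that $\mathcal A=\{a\in I^d\mid\sum_ia_i=c\}$ is as large as possible. Then $|\mathcal A|\ge2$. The sum takes at most $dM$ values and $d\le2^{d-1}$, so
$$|\mathcal A|\ge \frac{M^{d-1}}d\ge\left(\frac{m^2}{32d}\right)^{d-1}.\tag{5.1}$$

For $q>1$, let $p_a=(q^{a_1},\dots,q^{a_d})$, $\Gamma=\{p_a\mid a\in I^d\}$ and $\Pi=\{p_a\mid a\in\mathcal A\}$. As $q\downarrow1$,
$$\sum_iq^{a_i}=d+(q-1)\sum_ia_i+O((q-1)^2).$$
Fix $q$ so close to $1$ that every $p_a\in\Gamma$ with $\sum_ia_i>c$ has a larger coordinate sum than every point of $\Pi$. Such a point $p_a$ is not in $\operatorname{mid}\Pi$. By strict concavity, $\sum_i\log_qx_i>c$ on $\operatorname{mid}\Pi$, which excludes the points with $\sum_ia_i\le c$. Hence $\Gamma\cap\operatorname{mid}\Pi=\emptyset$.

Take $x_0$ from Lemma 5.3. Since $x_0\notin\operatorname{conv}\Pi$, there is an affine function $\eta$ with $\eta(x_0)=0$ and $\eta<0$ on $\Pi$.

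Let $T=\bigcup_{j=1}^s[q^{\mu(j-1)+1},q^{\mu j}]$. We claim that
$$\bigcap_{\nu=0}^{\mu-1}q^\nu T=\{q^t\mid t\in I\}.\tag{5.2}$$
If $t$ is an integer, then $q^{t-\nu}\in T$ exactly when $1\le t-\nu\le\mu s$. This holds for all $\nu$ exactly when $t\in I$. If $t$ is not an integer, choose $\nu\equiv\lfloor t\rfloor\pmod\mu$. Then $t-\nu\in(\mu j,\mu j+1)$ for some integer $j$, so $q^{t-\nu}\notin T$. This proves (5.2).

Put $T_\varepsilon=T+(-\varepsilon,\varepsilon)$ and
$$\Gamma_\varepsilon=\{x\in\mathbb R^d\mid q^{-\nu}x_i\in T_\varepsilon\text{ for all }i\in[d],\ 0\le\nu<\mu\}.$$
By (5.2), the closures of these sets are compact and decrease to $\Gamma$ as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ with $\Gamma_\varepsilon\cap P(\Pi,x_0)=\emptyset$.

Let $y_j=(q^{\mu j}+\varepsilon,\,-q^{\mu(j-1)+1}+\varepsilon)$. We define $s+d\mu=m$ scenarios by
$$\begin{aligned}f(x,j)&=y_j+\eta(x)(1,1)&&(j\in[s]),\\ f(x,(i,\nu))&=q^{-\nu}(x_i,-x_i)&&(i\in[d],\ 0\le\nu<\mu).\end{aligned}$$
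The set $f(x_0,\mathcal U)$ consists of the points $y_j$ and of points on the line $\{(t,-t)\mid t\in\mathbb R\}$. No two points of this line are related by $<$. Therefore
$$(t,-t)\in f(x_0,\mathcal U)-\operatorname{int}\mathbb R^2_+\iff t\in T_\varepsilon .$$
It follows that $B\subset\Gamma_\varepsilon$. By (5.2) and the choice of $\eta$, it also follows that $\Pi\subset B$. Lemma 5.2 and (5.1) give the lower bound in (ii) for $d\le m/2$.

**Step 3: the remaining dimensions.** Let $\kappa=\min\{d-1,m\}\ge1$. We prove that $N^*(m,d)\ge m^\kappa$. This gives (i). It also gives the lower bound in (ii) for $d>m/2$, since then $m\ge m^2/(32d)$.

We first construct distinct points $p_a\in\mathbb R^{\kappa+1}$, $a\in[m]^\kappa$, which are all vertices of their convex hull $R$ and satisfy
$$\bigcap_{k=1}^\kappa R_{k,a_k}=\{p_a\},\qquad\text{where } R_{k,j}=\operatorname{conv}\{p_b\mid b_k=j\}.\tag{5.3}$$
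For $\kappa=1$, take $p_j=(j,j^2)$. Suppose that points $p'_{a'}\in\mathbb R^\kappa$, with sets $R'$ and $R'_{k,j}$, have been constructed for $\kappa-1$. After scaling, their first coordinates have absolute value less than $1/2$. For $i\in[m]$, define
$$\theta_i(\xi)=(\xi_1+i,\xi_2,\dots,\xi_\kappa,\,2i\xi_1+i^2),\qquad\ell_i(x)=x_{\kappa+1}-2ix_1+i^2,$$
and put $p_{(i,a')}=\theta_i(p'_{a'})$. Each $\theta_i$ is affine and injective, and
$$\ell_i(\theta_{i'}(\xi))=(i'-i)^2+2(i'-i)\xi_1 .$$
Thus $\ell_i(p_a)=0$ if $a_1=i$, and $\ell_i(p_a)>0$ otherwise. Hence $R_{1,i}=\theta_i(R')$ is a face of $R$, and
$$R_{1,i}\cap R_{k,j}=\theta_i(R'_{k-1,j})\qquad(k\ge2).$$
The required properties follow by induction.

Let $\Pi=\{p_a\}_a$, and put $R_{k,j}=R$ for $\kappa<k\le m$. By (5.3), $\bigcap_{k\in[m]}\bigcup_{j\in[m]}R_{k,j}=\Pi$. The points of $\Pi$ are vertices of $R$, so $\Pi\cap\operatorname{mid}\Pi=\emptyset$. Take $x_0$ from Lemma 5.3 with $\Gamma=\Pi$. By compactness, we can fix $0<\varepsilon<\operatorname{dist}(x_0,R)/2$ such that
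$$\Pi_\varepsilon=\bigcap_{k\in[m]}\bigcup_{j\in[m]}\{x\mid\operatorname{dist}(x,R_{k,j})<\varepsilon\}$$
is disjoint from $P(\Pi,x_0)$. Put
$$\alpha_{kj}(x)=\min\{\operatorname{dist}(x,R_{k,j})-\varepsilon,\,0\},\qquad\beta(x)=\min\{1,\max\{0,\operatorname{dist}(x,R)/\varepsilon-1\}\}.$$
Define $f:\mathbb R^{\kappa+1}\times[m]\to\mathbb R^m$ by
$$f_j(x,k)=\begin{cases}\alpha_{kj}(x)+\beta(x),&j\ne k,\\ \alpha_{kk}(x),&j=k.\end{cases}$$

Note that $\alpha_{kj}(x)<0$ implies $\beta(x)=0$. Hence, for $t<0$, the set $\{f_j(\cdot,k)\le t\}$ equals $\{\operatorname{dist}(\cdot,R_{k,j})\le\varepsilon+t\}$. For $0\le t<1$ and $j\neq k$, it equals $\{\operatorname{dist}(\cdot,R)\le\varepsilon(1+t)\}$. In all other cases it is the whole space. So each $f(\cdot,k)$ is continuous and $\mathbb R^m_+$-quasiconvex.

The vector $f(x_0,j)$ has $j$th coordinate $0$ and all other coordinates $1$. Therefore $f(x,k)<f(x_0,j)$ if and only if $\operatorname{dist}(x,R_{k,j})<\varepsilon$. Thus $B=\Pi_\varepsilon\supset\Pi$, and Lemma 5.2 gives $N^*(m,d)\ge m^\kappa$. □

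## 6. Discussion

Theorem 4.5 contains the two duality theorems of [18]. Let $m=1$ and $C=\mathbb R^n_+$. Then $z_1$ is the vector $\hat f(x_0)$ with components $\hat f_i(x_0)=\max_uf_i(x_0,u)$. The solutions in [18, Definition 4.1] are the points $x_0\in F$ such that
$$f(x,\mathcal U)\not\subset\hat f(x_0)-\operatorname{int}\mathbb R^n_+\qquad(x\in F),\tag{6.1}$$
so in this case they coincide with the u-type weak minimal solutions. Since $N_1=1$, the equality in Theorem 4.5 (iii) becomes
$$\sup_{u\in\mathcal U}\varphi_{e,z_1}\circ f(x_0,u)=\max_{v,\lambda,u}\ \inf_{x\in A}\{\varphi_{e,z_1}\circ f(x,u)\mid\lambda\circ g(x,v)\le0\}.$$
This is the equality of [18, Theorem 4.4], with $z_0=z_1$. Taking $\mathcal U$ to be a singleton and $C$ general gives that of [18, Theorem 3.7].

For the solution concept (6.1), our argument also allows componentwise quasiconcavity in place of proper quasi-concavity. One surrogate constraint still suffices if each criterion has its own scenario, as in the componentwise model of [13].

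**Corollary 6.1.** *Assume (CQ). Let $\mathcal U$ be nonempty, compact and convex, and let $f:X\times\mathcal U\to\mathbb R^n$ be continuous, with each $f_i$ quasiconvex in $x$ and quasiconcave in $u$. Let $x_0\in F$ and $e\in\operatorname{int}\mathbb R^n_+$. Then (6.1) holds if and only if*
$$\max_{w\in W,\ u_1,\dots,u_n\in\mathcal U}\ \inf_{x\in F_w}\ \max_{i\in[n]}\frac{f_i(x,u_i)-\hat f_i(x_0)}{e_i}=0 .$$

*Proof.* The function $\Psi(x)=\max_i\max_u(f_i(x,u)-\hat f_i(x_0))/e_i$ is continuous and quasiconvex, and $\Psi(x_0)=0$. Condition (6.1) is equivalent to $\inf_F\Psi=0$. Apply Theorem 3.2 with $m=r=1$, and then Lemma 4.3. □

This assumption is strictly weaker. For example, $u\mapsto(u,-u)$ on $[0,1]$ is componentwise quasiconcave but not properly quasi $\mathbb R^2_+$-concave.

The results have two limitations. First, our proof that (iii) or (iv) of Theorem 4.5 implies (CQ) uses $m=1$, and we do not claim necessity for a single fixed $m\ge2$. Second, for $2\le d\le m$, Theorem 5.1 determines $N^*(m,d)^{1/(d-1)}$ only up to an absolute constant factor.

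## 7. Conclusion

The closed cone condition of Suzuki and Kuroiwa characterizes surrogate duality for u-type weak minimal solutions of continuous quasiconvex problems with compact objective uncertainty. No concavity in the uncertain parameter is required. Trade-offs between scenarios increase the number of surrogate constraints that are needed. With $m$ scenarios, the worst-case number is $m^m$ in dimension at least $m+1$, and it has order $m^{2d-2}$ in each fixed dimension $d\ge2$.
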